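# The Oracle Complexity of Geodesically Convex Finite Sums: When Curvature Adds and When It Multiplies

Claude

*Autonomous unpublished manuscript*

## Abstract

Many estimators on negatively curved spaces minimize an average of $n$ smooth, geodesically convex losses. We determine the randomized first-order complexity of this problem, up to logarithmic factors, in terms of $n$, the condition number $\kappa$, and the initial distance $\zeta$ measured in curvature units. In hyperbolic space the complexity is $n+\sqrt{(n+\zeta)\kappa}$, so the optimal Euclidean rate is attained once $n\ge\zeta$. The algorithm follows single randomly chosen losses over long distances and consults the whole sum only locally. Over all Hadamard manifolds with the same lower curvature bound, the complexity is $n+\min\{\kappa,\sqrt{n\zeta\kappa}\}$. Constant curvature is therefore not the worst case. The lower bounds hold for arbitrary randomized algorithms with exact oracles and unrestricted queries.

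**Keywords:** finite sum minimization, geodesic convexity, variance reduction, acceleration, oracle complexity

## 1 Introduction

Many problems in statistics and machine learning become convex when the parameter space carries a suitable Riemannian metric. Examples include means and medians of manifold-valued data, robust covariance estimation, and learning with hyperbolic embeddings. The manifold is typically a Hadamard manifold, and the objective is an average of $n$ geodesically convex (g-convex) losses.

In Euclidean space the cost of such problems is well understood. Variance-reduced algorithms such as SVRG (Johnson and Zhang, 2013) and SARAH (Nguyen et al., 2017) use $O(n+\kappa)$ gradients per digit of accuracy. Acceleration lowers this to $\tilde O(n+\sqrt{n\kappa})$ (Lin et al., 2015; Frostig et al., 2015), which is optimal (Woodworth and Srebro, 2016).

On manifolds, Zhang et al. (2016) obtained $O(n+\zeta\kappa^2)$ for Riemannian SVRG, where $\zeta$ grows with the curvature and the size of the domain. Zhang et al. (2018) obtained $O(n+\sqrt n\kappa)$ with a recursive estimator. Neither analysis uses convexity of the individual losses. Kasai et al. (2018) carried SARAH to manifolds and, under convexity assumptions, obtained bounds of order $n+\kappa$.

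Acceleration is more delicate. The known accelerated methods for a single function are either local or pay a factor that grows with $\zeta$ (Kim and Yang, 2022; Martínez-Rubio and Pokutta, 2023; Martínez-Rubio et al., 2023). Some dependence on $\zeta$ is necessary (Hamilton and Moitra, 2021; Criscitiello and Boumal, 2022). Criscitiello and Boumal (2023) proved lower bounds in which curvature enters additively, and conjectured that it should enter multiplicatively. For finite sums, an accelerated proximal loop around a variance-reduced solver multiplies the entire Euclidean rate by a power of $\zeta$. To our knowledge, it has been open whether this product is necessary.

We show that the answer depends on the geometry. If the curvature lies between two negative constants, then $\tilde O(n+\sqrt{(n+\zeta)\kappa})$ queries per digit suffice. The reason is that a single loss which decreases along the geodesic to the solution reveals that part of the geodesic. A random elimination rule finds a loss that does so for long enough after $O(\log n)$ trials. For general Hadamard manifolds we prove the bound $\tilde O(n+\min\{\kappa,\sqrt{n\zeta\kappa}\})$, and we construct a homogeneous manifold on which it cannot be improved. We also prove a matching lower bound in hyperbolic space. The general upper bound assembles known techniques. The additive upper bound and the lower bounds are the main contributions.

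Section 2 describes the problem setting. Section 3 gives the variance-reduced solver, and Section 4 accelerates it. Section 5 treats strictly negative curvature. Section 6 presents the lower bounds and summarizes the results. Proofs are collected in the appendices.

## 2 Preliminaries

Let $M$ be a Hadamard manifold, that is, a complete and simply connected Riemannian manifold of nonpositive curvature. We assume that $\dim M\ge2$ and scale the metric so that the sectional curvatures lie in $[-1,0]$. We write $d$ for the distance, $B(x,r)$ for a closed ball, and $\gamma_{xy}$ for the unit-speed geodesic from $x$ through $y$. The problem is

$$\min_{x\in M} f(x),\qquad f\triangleq\frac1n\sum_{i=1}^n f_i .$$

**Assumption 1.**
(i) Each $f_i$ is $C^2$, with $0\preceq\operatorname{Hess}f_i\preceq LI$ on $M$.
(ii) $f$ has a minimizer $x^*$ with $d(x_0,x^*)\le R$, and $\operatorname{Hess}f\succeq\mu I$ on $B(x^*,R)$.

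Strong convexity is imposed only on a ball, because no function on hyperbolic space is both smooth and strongly convex everywhere. We set $\kappa\triangleq L/\mu$ and $\zeta\triangleq1+R$. We assume $\kappa\ge\zeta$, enlarging $L$ if necessary. In hyperbolic space this holds automatically up to a constant, by Lemma 5(ii) below.

**Example 1 (Means and medians).** Let $f_i(x)=\varphi(d(x,p_i))$, where $\varphi$ is even, convex and $C^2$, with bounded first and second derivatives. Then (i) holds. This covers smoothed medians. It also covers Fréchet means, by taking $\varphi$ quadratic on the relevant range.

An algorithm knows $M,x_0,R,L,\mu$ and can perform geometric operations exactly. A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. An *$\epsilon$-solution* is a point within distance $\epsilon$ of $x^*$. The notation $\tilde O$ hides powers of $\log(2n\kappa)$.

We use two standard facts. The Hessian comparison theorem gives

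$$I\preceq \operatorname{Hess}\tfrac12 d(\cdot,y)^2\preceq(1+d(\cdot,y))I. \tag{1}$$

If $x^+=\operatorname{Exp}_x(v)$ and $P$ is parallel transport along this geodesic, then

$$\nabla h(x^+)-P\nabla h(x)=APv, \tag{2}$$

where $A$ is the average of the Hessians of $h$ along the geodesic, transported to $x^+$.

Along a geodesic leaving $x^*$, the slope of $f$ at distance $u$ is at least $\mu\min\{u,R\}$. Hence, for $r\le R$,

$$\|\nabla f(z)\|\le\mu r/2\quad\Longrightarrow\quad d(z,x^*)\le r/2. \tag{3}$$

## 3 Variance-reduced proximal steps

Let $F$ be an average of $m$ functions that satisfy Assumption 1(i). We will take either $F=f$ with $m=n$, or $F=f_i$ with $m=1$. Given a center $y$ and a parameter $\lambda>0$, let $\hat x$ minimize $H\triangleq F+\frac\lambda2d(\cdot,y)^2$.

We call $x$ a *$\delta$-proximal point* if $\|\nabla H(x)\|\le\lambda\delta$. By (1), $H$ is $\lambda$-strongly g-convex. Such a point therefore satisfies

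$$d(x,\hat x)\le\delta,\qquad \|\nabla F(x)\|\le\lambda(d(x,y)+\delta), \tag{4}$$

and, for every $z$,

$$F(x)+\tfrac\lambda2d(x,y)^2+\tfrac\lambda2d(x,z)^2\le F(z)+\tfrac\lambda2d(y,z)^2+\lambda\delta\, d(x,z). \tag{5}$$

If $z$ minimizes $F$, the case $\delta=0$ gives

$$d(\hat x,y)^2+d(\hat x,z)^2\le d(y,z)^2. \tag{6}$$

These three statements need only that $F$ is differentiable and g-convex.

We compute proximal points with the recursive estimator of Nguyen et al. (2017), in the Riemannian form of Kasai et al. (2018). A final check makes the accuracy certain, so only the cost is random.

**Algorithm 1: Recursive gradient epoch.** *Input:* $h=\frac1m\sum_i h_i$, a point $w$, a step size $\eta$ and a length $N$.

1. Set $w_0=w$ and $v_0=\nabla h(w)$.
2. For $k=0,\dots,N-1$, set $w_{k+1}=\operatorname{Exp}_{w_k}(-\eta v_k)$ and let $P_k$ be transport along this step. Draw $i$ uniformly and set $v_{k+1}=P_kv_k+\nabla h_i(w_{k+1})-P_k\nabla h_i(w_k)$.
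3. Draw $x$ uniformly from $w_0,\dots,w_{N-1}$. Return $x$ if $\|\nabla h(x)\|\le\frac12\|\nabla h(w)\|$, and return $w$ otherwise.

**Lemma 1.** *Let $h=F+\sum_j\frac{\lambda_j}2d(\cdot,y_j)^2$ with $\lambda_j>0$, and let $\nu=\sum_j\lambda_j$. Suppose that $d(w,y_j)\le7$ for all $j$ and $\|\nabla h(w)\|\le\rho\nu$. For $0<\delta\le\rho$, repeating Algorithm 1 finds $x$ with $\|\nabla h(x)\|\le\delta\nu$ in*
$$O\big((m+L/\nu+\rho)\log(2\rho/\delta)\big)$$
*expected queries.*

## 4 Acceleration on Hadamard manifolds

Placing a variance-reduced solver inside an inexact proximal loop is the idea behind Catalyst (Lin et al., 2015; Frostig et al., 2015). We use two such loops. The first uses momentum and stays in a region of constant size, where curvature affects only constants.

**Lemma 2.** *Suppose that $\|\nabla F(y)\|\le\rho\lambda$ and $0<\delta\le\rho\le1$. A $\delta$-proximal point can be found in*
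$$O\Big(\big(m+\sqrt{mL/\lambda}\big)\log^2\big((2+L/\lambda)\rho/\delta\big)\Big)$$
*expected queries.*

The second loop covers long distances. It uses no extrapolation, like the proximal loops for monotone operators of Balamurugan and Bach (2016) and Zhang et al. (2019). Its parameter is the current gradient norm, so Lemma 2 always applies. Martínez-Rubio and Pokutta (2023) previously reduced a global Riemannian problem to problems on small balls.

**Algorithm 2: $\mathrm{Descend}(F,x,r,s)$.**

1. Set $z_0=x$ and write $g_k=\|\nabla F(z_k)\|$. Whenever $g_k\le s$, return $z_k$ at once.
2. Set $E=\lceil\log_2(64(r+1)g_0/s)\rceil$, $K=\lceil32(r+1)\rceil E$, $N=E(K+1)$ and $\delta=1/(8N)$.
3. For $k=0,\dots,N-1$, let $z_{k+1}$ be a $\delta$-proximal point with center $z_k$ and parameter $g_k$.
4. Return the iterate with the smallest value of $F$.

**Lemma 3.** *The output $z$ satisfies $\|\nabla F(z)\|\le s$ or $F(z)\le\min_{B(x,r)}F$. Up to powers of $\log(2+r+L/s+g_0/s)$, the expected number of queries is $O\big((1+r)(m+\sqrt{mL/s})\big)$.*

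At distance $r\geq 1$ from the solution we take $s=\mu r/2$. There are then about $r$ local problems, each with condition number about $\kappa/r$.

**Theorem 4.** *Suppose Assumption 1 holds and $\epsilon\le R/2$. An $\epsilon$-solution can be found in*
$$\tilde O\big(n+\min\{\kappa,\sqrt{n\zeta\kappa}\}\big)\log(R/\epsilon)$$
*expected queries.*

## 5 Strictly negative curvature

We now remove the product $n\zeta$ under an upper bound on the curvature.

**Assumption 2.** The sectional curvatures lie in $[-1,-a^2]$ for a known $a\in(0,1]$.

Hyperbolic space has $a=1$. In this section $\tilde O$ also hides powers of $\log(2/a)$. The Gromov product
$$(y|z)_x\triangleq\tfrac12\big(d(x,y)+d(x,z)-d(y,z)\big)$$
measures how long $\gamma_{xy}$ and $\gamma_{xz}$ stay together. Define
$$G\triangleq\frac{6L}a,\qquad \xi\triangleq\frac{\mu}{2G},\qquad \ell\triangleq\frac{4+\log(12\kappa/a^2)}a .$$
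Then $\ell\ge4/a$ and $a^{-1}e^{-a(\ell-1)}\le\xi\le1/12$.

Part (i) of the next lemma is classical. Bounds like (ii) appear in Criscitiello and Boumal (2023).

**Lemma 5.** *Suppose Assumptions 1 and 2 hold.*
*(i) If $0\le t\le g=(y|z)_x$, then $d(\gamma_{xy}(t),\gamma_{xz}(t))\le a^{-1}e^{-a(g-t)}$.*
*(ii) Every $f_i$ is $G$-Lipschitz.*

The key lemma says that roughly minimizing a convex function locates any geodesic along which it decreases. The Lipschitz constant enters only through the logarithm in $\ell$.

**Lemma 6.** *Suppose Assumptions 1 and 2 hold. Let $F$ be $f$ or some $f_i$, and let $\gamma$ be a unit-speed geodesic from $x$. Suppose that*
$$F(\gamma(\tau-1))-F(\gamma(\tau))\ge s\ge\mu$$
*for some $\tau\ge1$. If $F(z)\le F(\gamma(\tau))$ or $\|\nabla F(z)\|\le s/2$, then $(z|\gamma(\tau))_x\ge\tau-\ell$.*

We first apply this to the whole sum, assuming $R\ge1$. A *probe* at $y$ computes $z=\mathrm{Descend}(f,y,8\ell,\mu/2)$. If $\|\nabla f(z)\|\le\mu/2$, we call the probe *terminal*. In that case $d(z,x^*)\le1/2$ by (3).

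Otherwise $f(z)\le\min_{B(y,8\ell)}f$ and $z$ is not a minimizer, so $d(y,x^*)>8\ell$. Lemma 6 with $\tau=7\ell$ and $s=\mu$ gives $(z|\gamma_{yx^*}(7\ell))_y\ge6\ell$. By Lemma 5(i), the known geodesic $\pi_y\triangleq\gamma_{yz}$ satisfies

$$d(\pi_y(u),\gamma_{yx^*}(u))\le\xi,\qquad 0\le u\le5\ell. \tag{7}$$

Thus a probe sees a logarithmic distance toward the solution. To travel farther, we follow one loss and use probes to find where its route leaves the correct one.

**Algorithm 3: Follow and eliminate.** *Input:* $x$ and $r$ with $d(x,x^*)\le r$ and $32\le r\le R$.

Set $s=\mu r/4$ and $\mathcal I=\{1,\dots,n\}$. If any probe is terminal, return its point. While $\mathcal I\ne\emptyset$, repeat the following round.

1. Draw $i$ uniformly from $\mathcal I$ and compute $z=\mathrm{Descend}(f_i,x,r,s/4)$. Let $\sigma=\gamma_{xz}$, or any unit-speed ray from $x$ if $z=x$.
2. Say that an integer $t$ *passes* if $t<\ell$ or $d(\pi_{\sigma(t)}(\ell),\sigma(t-\ell))>2/a$. By bisection on $\{0,\dots,\lceil r+\ell\rceil\}$, find $t$ such that $t$ passes and $t+1$ fails.
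3. Set $p=\pi_{\sigma(t)}(4\ell)$ and $p'=\pi_{\sigma(t)}(4\ell+1)$.
4. Remove from $\mathcal I$ every $j$ with $f_j(p)-f_j(p')<3s/4$.

Among the points $p$ of all rounds, return the one farthest from $x$.

**Theorem 7.** *Suppose Assumptions 1 and 2 hold. Algorithm 3 returns a point within $r/2$ of $x^*$. For $\epsilon\le R/2$, an $\epsilon$-solution can be found in*
$$\tilde O\Big(\frac{n+\sqrt{n\kappa}}a+\sqrt{\zeta\kappa}\Big)\log(R/\epsilon)$$
*expected queries.*

Only step 1 travels a long distance, and it queries a single loss. This is why $\zeta$ does not multiply $n$.

## 6 Lower bounds

### 6.1 Two manifolds

Let $\alpha_1,\dots,\alpha_m$ be unit vectors. For $t$ in their span and $u_1,\dots,u_m\in\mathbb R^N$, consider the warped product metric (Bishop and O'Neill, 1969)

$$|dt|^2+\sum_{j=1}^m e^{2\langle\alpha_j,t\rangle}|du_j|^2. \tag{8}$$

If all $\alpha_j$ are equal, this is hyperbolic space $\mathbb H^{mN+1}$. If $\langle\alpha_i,\alpha_j\rangle=1/2$ for $i\ne j$, we call it $M_m$. Appendix D verifies that $M_m$ is a Hadamard manifold with curvatures in $[-1,0]$. Note that $M_1$ is hyperbolic.

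We write a tangent vector as $v=(\dot t,X_1,\dots,X_m)$ with $X_j=e^{\langle\alpha_j,t\rangle}\dot u_j$, so that $\|v\|^2=|\dot t|^2+\sum_j|X_j|^2$.

### 6.2 Embedding a Euclidean problem

Moving a distance of order $R$ in $t$ can magnify every block $u_j$ by $e^{\Omega(R)}$. Locating the solution then requires solving $m$ Euclidean problems to exponential accuracy. The following lemma embeds these problems without losing convexity.

**Lemma 8.** *Let $\Gamma\ge1$. Let $q:\mathbb R^N\to[0,\infty)$ be $C^2$ and satisfy, everywhere and for all $X$,*
$$2I\preceq\nabla^2q\preceq2\Gamma I,\qquad\langle\nabla q,X\rangle^2\le3q\,X^\top\nabla^2q\,X. \tag{9}$$
*On either manifold, $W_i\triangleq6\Gamma\log\big(1+e^{2\langle\alpha_i,t\rangle}q(u_i)/\Gamma\big)$ satisfies*
$$3|X_i|^2\le\operatorname{Hess}W_i(v,v)\le36\Gamma\|v\|^2 .$$

For $q$ we use the tridiagonal quadratic of Nesterov (2004), hidden by a random frame as in Woodworth and Srebro (2016). Their construction flattens the couplings near zero. To preserve (9), we instead hide the couplings by adding curvature.

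**Lemma 9.** *Fix $k\ge1$, $b>0$ and an integer $J\ge1$, and write $\omega(u)=\sqrt{1+|u|^2}$. For all sufficiently small $\delta>0$, every $N\ge2J$ and every orthonormal $v_1,\dots,v_{2J-1}\in\mathbb R^N$, there is a function $q$ with the following properties.*

*(i) $\min q=0$, $q(0)\le kb^2$, and (9) holds with $\Gamma=10k$.*

*(ii) For each $\eta\in[0,1]$, the minimizer $u$ of $q+\eta|\cdot|^2$ satisfies $\langle v_J,u\rangle\ge\frac b3e^{-J\sqrt{2/k}}$.*

*(iii) Let $1\le l\le J$. If $|\langle v_j,u\rangle|<\delta\omega(u)/2$ for all $j\ge l$, then near $u$ the function $q$ agrees with a function determined by $v_1,\dots,v_l$.*

**Theorem 10.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $R\ge2$, $\kappa\ge10^4R$ and $\epsilon\le1/(n\kappa)$. Consider randomized algorithms that return an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying Assumption 1.*

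*(i) On a suitable $M_m$, every such algorithm needs $c\big(n+\min\{\kappa,\sqrt{n\zeta\kappa}\}\big)$ queries in the worst case.*

*(ii) On hyperbolic space of suitably large dimension, every such algorithm needs $c\big(n+\sqrt{(n+\zeta)\kappa}\big)$ queries in the worst case.*

By Markov's inequality, the same bounds apply to the expected cost of algorithms that always succeed.

### 6.3 Summary

| Geometry | Complexity up to logarithms | Upper bound | Lower bound |
|---|---|---|---|
| Euclidean | $n+\sqrt{n\kappa}$ | Lin et al. (2015) | Woodworth and Srebro (2016) |
| Hyperbolic | $n+\sqrt{(n+\zeta)\kappa}$ | Theorem 7 | Theorem 10(ii) |
| Curvatures in $[-1,0]$, worst case | $n+\min\{\kappa,\sqrt{n\zeta\kappa}\}$ | Theorem 4 | Theorem 10(i) |

*Table 1: Dimension-free complexity at polynomially small accuracy.*

The last two rows can differ polynomially. For $n=\zeta$ and $\kappa=\zeta^2$, they are of order $\zeta^{3/2}$ and $\zeta^2$.

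## 7 Conclusion and future work

We have determined how curvature and the number of losses interact in smooth, strongly g-convex finite sum minimization. Their costs add in hyperbolic space and can multiply on other Hadamard manifolds. A lower curvature bound alone therefore does not identify the best achievable rate.

We have not optimized the logarithmic factors, and the lower bounds use very high dimension. The complexity on the manifold of positive definite matrices, which contains large flat subspaces, remains open.

## Appendix A. Proofs for Section 3 (variance reduction)

### A.1 Proof of Lemma 1 (recursive estimator)

We follow the argument of Nguyen et al. (2017), while tracking how far the iterates move. Let $h_i$ be the $i$th component of $F$ plus the regularizers. By (1), on $B(w,34\rho)$ we have
$$0\preceq\operatorname{Hess}h_i\preceq L'I,\qquad L'\triangleq L+\nu(8+34\rho).$$
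Take $\eta=1/(9L')$ and $N=\lceil16/(\eta\nu)\rceil$, so that $N\eta\le17/\nu$.

Write $u_k=v_{k+1}-P_kv_k$. If step $k$ lies in this ball, (2) gives $u_k=-\eta AP_kv_k$ with $0\preceq A\preceq L'I$. Hence $\langle u_k,P_kv_k\rangle\le-9\|u_k\|^2$, and

$$\|v_{k+1}\|^2\le\|v_k\|^2-17\|u_k\|^2. \tag{10}$$

After $j$ accepted epochs, an epoch therefore travels at most $N\eta\,2^{-j}\rho\nu\le17\rho\,2^{-j}$. Rejected epochs do not change the starting point. By induction, every step stays in $B(w,34\rho)$.

The error $e_k=v_k-\nabla h(w_k)$ satisfies $e_0=0$ and $e_{k+1}=P_ke_k+u_k-\mathbb E_ku_k$, where $\mathbb E_k$ averages over the new index. Thus (10) gives
$$\mathbb E\|e_k\|^2\le\sum_{j<k}\mathbb E\|u_j\|^2\le\|v_0\|^2/17 .$$
Since $\eta L'\le1$, smoothness gives
$$h(w_{k+1})\le h(w_k)-\tfrac\eta2\|\nabla h(w_k)\|^2+\tfrac\eta2\|e_k\|^2 .$$
Sum over $k$ and use $h(w_0)-\min h\le\|v_0\|^2/(2\nu)$ to obtain
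$$\mathbb E\|\nabla h(x)\|^2\le\Big(\frac1{\nu\eta N}+\frac1{17}\Big)\|v_0\|^2\le\frac18\|v_0\|^2 .$$
By Markov's inequality, each epoch is accepted with probability at least $1/2$. An epoch costs $O(m+L'/\nu)$ queries, and $\lceil\log_2(\rho/\delta)\rceil$ accepted epochs suffice. ∎

## Appendix B. Proofs for Section 4 (acceleration)

### B.1 Proof of Lemma 2 (local acceleration)

If $L\le m\lambda$, apply Lemma 1. Otherwise set $\Lambda=L/m>\lambda$ and $N=\lceil2\sqrt{\Lambda/\lambda}\rceil$. We use undamped momentum with restarts, an idea known in Euclidean space (e.g., Teel et al., 2019).

Let $H^*=H(\hat x)$. Strong convexity gives $d(y,\hat x)\le\rho\le1$ and $H(y)-H^*\le\lambda\rho^2/2$. On $B(\hat x,6)$ we have $\operatorname{Hess}H\preceq(L+8\lambda)I\preceq9LI$.

*One round.* Suppose that $H(w_0)-H^*\le\Delta\triangleq\lambda\varrho^2/2$ for a known $\varrho\le1$. Set $w_{-1}=w_0$. For $k<N$, let $y_k$ be the point such that $w_k$ is the midpoint of $w_{k-1}$ and $y_k$. Let $w_{k+1}$ be a $\delta'$-proximal point of $H$ with center $y_k$ and parameter $\Lambda$, where
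$$\delta'=\frac{\lambda\varrho}{1080N\Lambda}.$$
Write $d_k=d(w_k,w_{k-1})=d(w_k,y_k)$. We claim that

$$H(w_k)-H^*+\frac\Lambda2d_k^2\le\Delta+\frac{k\Delta}{60N},\qquad k\le N. \tag{11}$$

Suppose this holds up to $k$. Then $w_{k-1},w_k\in B(\hat x,2\varrho)$, so $y_k\in B(\hat x,6\varrho)$. By (4) and (6), $w_{k+1}\in B(\hat x,7\varrho)$. For $z\in\{w_k,\hat x\}$, the error term in (5) is therefore at most $9\varrho\Lambda\delta'=\Delta/(60N)$. Taking $z=w_k$ proves (11) for $k+1$.

Next suppose that $H(w_k)-H^*>59\Delta/60$ for all $k\le N$. Then (11) gives $\Lambda d_k^2\le4\Delta/60$. Let $D_k=\frac12d(w_k,\hat x)^2$. The geodesic from $w_{k-1}$ to $y_k$ lies in $B(\hat x,6)$, so (1) gives
$$\tfrac12d(y_k,\hat x)^2\le2D_k-D_{k-1}+7d_k^2 .$$
Combining this with (5) at $z=\hat x$ yields
$$\Lambda(D_{k+1}-2D_k+D_{k-1})\le\frac{28+1-59}{60}\Delta=-\frac\Delta2 .$$
Since $D_{-1}=D_0\le\Delta/\lambda$, we get $D_N\le\Delta/\lambda-N(N+1)\Delta/(4\Lambda)<0$, a contradiction. Hence the iterate with the smallest value of $H$ has gap at most $59\Delta/60$. We restart from it.

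*Cost.* We compute $w_{k+1}$ by Lemma 1, started at $y_k$, with $\nu=\lambda+\Lambda$. Here $d(y_k,y)\le7$, and the initial gradient norm is at most $54L\varrho\le54m\nu$. Its ratio to the target $\Lambda\delta'$ is polynomial in $L/\lambda$. Each step therefore costs $O(m\log(2+L/\lambda))$ expected queries.

The first round starts at $y$ with $\varrho=\rho$. At the start of every round, $\|\nabla H(w_0)\|\le9L\varrho$. So $O(\log(2+L\rho/(\lambda\delta)))$ rounds suffice. Finally, $mN=O(\sqrt{mL/\lambda})$. ∎

### B.2 Proof of Lemma 3 (long-range descent)

Let $p$ minimize $F$ on $B(x,r)$, and set $\Delta_k=F(z_k)-F(p)$. Suppose for contradiction that $g_k>s$ and $\Delta_k>0$ for all $k\le N$.

Let $d_k=d(z_k,z_{k+1})$. The exact proximal point is within distance $1$ of $z_k$. So (4) gives $d_k\le1+\delta$ and $g_{k+1}\le(d_k+\delta)g_k$. In particular, $g_k\le(1+2\delta)^Ng_0\le2g_0$.

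Inequality (5) at $z=p$ gives $d(z_{k+1},p)\le d(z_k,p)+2\delta$, so $d(z_k,p)\le r+1$. Convexity, and (5) at $z=z_k$, then give
$$\Delta_k\le(r+1)g_k,\qquad\Delta_{k+1}\le\Delta_k-g_kd_k(d_k-\delta).$$

Call a step *short* if $d_k<1/4$, and *long* otherwise. A short step at least halves $g_k$. Since $2^{1-E}g_0<s$, there are fewer than $E$ short steps.

A long step satisfies
$$0<\Delta_{k+1}\le\Delta_k-\frac{g_k}{32}\le\Big(1-\frac1{32(r+1)}\Big)\Delta_k ,$$
and thus requires $\Delta_k>s/32$. After $K$ consecutive long steps, the gap is at most $2(r+1)g_0e^{-E}\le s/32$. Hence at most $K$ long steps are consecutive.

The total number of steps is then at most $E-1+EK<N$, a contradiction. For the cost, apply Lemma 2 at most $N$ times with $\rho=1$ and $\lambda=g_k>s$. ∎

### B.3 Proof of Theorem 4 (general upper bound)

It suffices to turn a point $x$ with $d(x,x^*)\le r\le R$ into a point within $r/2$ of $x^*$. We give two procedures.

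*Continuation.* Set $J=\lceil\log_2(4\kappa)\rceil$, $\lambda_j=2^{-j}L$, $\delta=r/(J+2)$ and $z_0=x$. For $j=0,\dots,J$, let $z_{j+1}$ be a $\delta$-proximal point of $f$ with center $z_j$ and parameter $\lambda_j$. By (4) and (6),
$$d(z_j,x^*)\le r+j\delta,\qquad\|\nabla f(z_{j+1})\|\le\lambda_j(r+(j+2)\delta)\le2r\lambda_j .$$
Since $\lambda_J\le\mu/4$, (3) shows that $z_{J+1}$ is as required. Also $\|\nabla f(z_0)\|\le Lr$, so every stage starts with $\|\nabla f(z_j)\|\le4r\lambda_j$. By Lemma 1, the cost is $\tilde O(n+\kappa+r)=\tilde O(n+\kappa)$. If $r\le1/4$, Lemma 2 reduces it to $\tilde O(n+\sqrt{n\kappa})$.

*Descent.* If $r\ge1/4$, call $\mathrm{Descend}(f,x,r,\mu r/2)$. By Lemma 3 and (3), it succeeds at cost $\tilde O(nr+\sqrt{nr\kappa})$.

If $\kappa\le n\zeta$, use continuation with Lemma 1. Otherwise $n\zeta\le\sqrt{n\zeta\kappa}$. In that case use descent for $r>1/4$, and continuation with Lemma 2 for $r\le1/4$. ∎

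## Appendix C. Proofs for Section 5 (strictly negative curvature)

### C.1 Proof of Lemma 5 (thin triangles and bounded gradients)

(i) We may assume $g>0$. The manifold is CAT$(-a^2)$. Hence angles, and distances between points on the sides of a triangle, are at most those in a comparison triangle of curvature $-a^2$ (Bridson and Haefliger, 1999, Chapter II.1).

Let $A=d(x,y)$ and $B=d(x,z)$, and let $\theta$ be the comparison angle at $x$. The hyperbolic law of cosines gives

$$\sin^2\frac\theta2=\frac{\sinh(a(A-g))\sinh(a(B-g))}{\sinh(aA)\sinh(aB)}\le e^{-2ag}. \tag{12}$$

The distance $\bar d$ between the two comparison points satisfies
$$\frac{a\bar d}2\le\sinh\frac{a\bar d}2=\sinh(at)\sin\frac\theta2\le\frac12e^{-a(g-t)} .$$

(ii) Suppose $G_0=\|\nabla f_i(x)\|>0$. Choose two orthogonal unit vectors, each at angle $\pi/4$ to $-\nabla f_i(x)$. Follow them for distance $4/a$ to points $y$ and $z$. By (12), $(y|z)_x\le0.35/a$. Part (i) at the vertex $y$, with $t=(x|z)_y$, gives a point $w$ on the segment $[y,z]$ with $d(x,w)\le1.35/a$. Convexity and smoothness give
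$$f_i(x)-\frac{1.35G_0}a\le f_i(w)\le\max\{f_i(y),f_i(z)\}\le f_i(x)-\frac{2\sqrt2G_0}a+\frac{8L}{a^2}.$$
Hence $G_0\le6L/a$. ∎

### C.2 Proof of Lemma 6 (locating a geodesic)

Let $p=\gamma(\tau)$. Since $(z|p)_x+(x|z)_p=\tau$, it suffices to rule out $(x|z)_p>\ell$.

If that inequality holds, Lemma 5(i) at $p$ shows that $z'=\gamma_{pz}(1)$ lies on $[p,z]$ at distance less than $\xi$ from $\gamma(\tau-1)$. Either hypothesis on $z$, together with convexity on $[p,z]$, gives $F(z')\le F(p)+s/2$. Therefore
$$F(\gamma(\tau-1))<F(z')+G\xi\le F(p)+s,$$
a contradiction. ∎

### C.3 Proof of Theorem 7 (additive complexity)

A terminal probe gives a correct output, so consider rounds without one. Let $D=d(x,x^*)$ and $\gamma=\gamma_{xx^*}$. For each $j$, let $\tau_j$ be the largest $\tau\in[1,D]$ with
$$f_j(\gamma(\tau-1))-f_j(\gamma(\tau))\ge s/2,$$
and let $\tau_j=0$ if there is none. These numbers do not change during the algorithm.

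*The bisection.* For $y=\sigma(t)$, set
$$\beta(t)=(x|x^*)_y=\tfrac12\big(t+d(y,x^*)-D\big).$$
If $\beta(t)\ge\ell$, then $t\ge\ell$. Lemma 5(i) at $y$, together with (7), gives
$$d(\pi_y(\ell),\sigma(t-\ell))\le1/a+\xi\le2/a,$$
so $t$ fails. Thus every passing $t$ has $\beta(t)<\ell$. Since $\beta(t)\ge t-D$, the endpoint $\lceil r+\ell\rceil$ fails. The endpoint $0$ passes, so bisection finds a pair as required. No monotonicity of the test is needed.

Conversely, if $t$ fails, (7) gives $d(\gamma_{yx^*}(\ell),\sigma(t-\ell))\le3/a$. The triangle inequality gives
$$D\le(t-\ell)+3/a+(d(y,x^*)-\ell),$$
and therefore $2\beta(t)\ge2\ell-3/a\ge5/a$.

Now suppose that $0\le t\le\tau_i-\ell$. Since $s/2\ge\mu$, Lemmas 3 and 6 give $(z|\gamma(\tau_i))_x\ge t$. Then $d(\sigma(t),\gamma(t))\le1/a$, so $2\beta(t)\le1/a$ and $t$ passes. The integer selected in step 2 therefore satisfies

$$\beta(t)<\ell,\qquad t+1>\tau_i-\ell. \tag{13}$$

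*The elimination.* For this $t$, write $\beta=\beta(t)$ and $t'=t-2\beta+4\ell$. We have
$$(x|y)_{x^*}=d(y,x^*)-\beta,\qquad D-d(y,x^*)=t-2\beta,\qquad d(y,x^*)>8\ell .$$
For $u\in\{4\ell,4\ell+1\}$, Lemma 5(i) at $x^*$ shows that $t-2\beta+u\in[0,D]$ and
$$d\big(\gamma_{yx^*}(u),\gamma(t-2\beta+u)\big)\le a^{-1}e^{-a(u-\beta)}\le\xi .$$
With (7), this gives

$$d(p,\gamma(t'))\le2\xi,\qquad d(p',\gamma(t'+1))\le2\xi. \tag{14}$$

For every $j$, the measured drop $f_j(p)-f_j(p')$ thus differs from $f_j(\gamma(t'))-f_j(\gamma(t'+1))$ by at most $4G\xi=2\mu\le s/4$.

By (13), $t'>\tau_i$. Hence every $j$ with $\tau_j\le\tau_i$ is removed. Because $i$ is uniform on $\mathcal I$, each round at least halves $|\mathcal I|$ in conditional expectation. The expected number of rounds is at most $\sum_{k\ge0}\min\{1,n2^{-k}\}=O(\log2n)$.

*The output.* Let $t_0=D-r/4-1$. We claim that some round has $t'>t_0$. This is clear if $t_0<0$. Otherwise, $f\circ\gamma$ drops by at least $\mu r/4=s$ on $[t_0,t_0+1]$, and so does some $f_j\circ\gamma$. By convexity, this loss drops by at least $s$ on every earlier unit interval. It can therefore be removed only when $t'>t_0$, which proves the claim.

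By (14), $|d(x,p)-t'|\le2\xi$ in every round. The returned point thus has $t'>t_0-4\xi$, and
$$d(p,x^*)\le D-t'+2\xi<r/4+1+6\xi\le r/2 .$$

*The cost.* By Lemma 3 with $m=1$, step 1 costs $\tilde O(r+\sqrt{r\kappa})=\tilde O(\sqrt{\zeta\kappa})$. A round also makes $O(\log(r+\ell))$ probes, each costing $\tilde O((n+\sqrt{n\kappa})/a)$, and $2n$ further queries. These bounds hold in conditional expectation, since every initial gradient norm is at most $G$.

For $r<32$, the procedures of Appendix B.3 halve the distance bound at cost $\tilde O(n+\sqrt{n\kappa})$. Performing $\lceil\log_2(R/\epsilon)\rceil$ halvings completes the proof. ∎

## Appendix D. Proofs for Section 6 (lower bounds)

### D.1 Geometry of the metric (8)

The space is simply connected. It is complete because the isometries
$$(t,(u_j))\mapsto\big(t+c,\,(e^{-\langle\alpha_j,c\rangle}u_j+b_j)\big)$$
act transitively.

By the warped product formulas, the curvature operator on bivectors is block diagonal. It vanishes on pairs of $t$-directions. It equals $-\alpha_j\alpha_j^\top\otimes I$ on pairs consisting of a $t$-direction and a $u_j$-direction. It equals $-\langle\alpha_i,\alpha_j\rangle I$ on pairs consisting of a $u_i$-direction and a $u_j$-direction. On $M_m$ its eigenvalues lie in $\{0,-\frac12,-1\}$, so all sectional curvatures lie in $[-1,0]$.

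The Euler–Lagrange equations for geodesics are

$$\ddot t=\sum_j|X_j|^2\alpha_j,\qquad e^{2\langle\alpha_j,t\rangle}\dot u_j=\text{constant}. \tag{15}$$

### D.2 Proof of Lemma 8 (convex embedding)

Along a geodesic with velocity $v$, write $X=X_i$ and define
$$Q=e^{2\langle\alpha_i,t\rangle}q(u_i),\quad B=\tfrac12e^{2\langle\alpha_i,t\rangle}\langle\nabla q,\dot u_i\rangle,\quad C=\tfrac12X^\top\nabla^2q\,X,\quad c=\langle\alpha_i,\dot t\rangle .$$
By (9), $|X|^2\le C\le\Gamma|X|^2$ and $B^2\le\frac32QC$. By (15), $\dot B=C$, $\dot c\ge|X|^2$ and $\dot c+c^2\le\|v\|^2$. With $Y=cQ+B$, we have
$$\dot Q=2Y,\qquad\ddot Q=2(\dot cQ+2cY+C).$$

By continuity it suffices to treat $Q>0$. Set $\theta=\Gamma/(\Gamma+Q)$. Then
$$\frac{\ddot W_i}{12\theta}=\dot cQ+C+2cY-\frac{2Y^2}{\Gamma+Q}=\dot cQ+C+\frac2Q(\theta Y^2-BY).$$
Minimizing the last term over $Y$ gives
$$\frac{\ddot W_i}{12\theta}\ge\dot cQ+C-\frac{B^2}{2\theta Q}\ge Q|X|^2+C-\frac34C\Big(1+\frac Q\Gamma\Big)\ge\frac{1+Q}4|X|^2 .$$
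Since $\theta(1+Q)\ge1$, the lower bound follows.

For the upper bound, use $2cB\le c^2Q+\frac32C$ to obtain
$$\ddot W_i\le12\theta\Big((\dot c+3c^2)Q+\tfrac52C\Big)\le36\theta(Q+\Gamma)\|v\|^2=36\Gamma\|v\|^2 .\qquad∎$$

### D.3 Proof of Lemma 9 (hidden chain)

Write $z_j=\langle v_j,u\rangle$, with the conventions $v_{2J}=0$ and $z_0=b$. Let $u_\perp$ be the part of $u$ orthogonal to the frame. Choose an even $C^2$ function $\psi$ with $0\le\psi''\le2$, $\psi(w)=w^2$ for $|w|\le\delta$, and $\psi''(w)=0$ for $|w|\ge2\delta$. Define
$$\hat q(u)=|u|^2+k\sum_{j=0}^{2J-1}(z_j-z_{j+1})^2+4k|u_\perp|^2,\qquad P(u)=k\sum_{j=1}^{2J-1}\omega(u)^2\psi(w_j),$$
where $w_j=(z_j+z_{j+1})/\omega(u)$. Let $q=\hat q+P-\min(\hat q+P)$. The subtracted constant is nonnegative and does not depend on the frame. In particular, $q(0)\le kb^2$.

Below, constants in $O(\cdot)$ depend only on $k,b,J$.

*Size of the perturbation.* We have $|w_j|\le2$. On this range, $\psi(w)$, $\psi'(w)$ and $w\psi''(w)$ are all $O(\delta)$. Also $|\nabla\omega|\le1$ and $\|\nabla^2\omega\|\le1/\omega$. Differentiating gives, uniformly in $u$,

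$$|\nabla P|=O(\delta)\,\omega,\qquad\nabla^2P=k\sum_j\psi''(w_j)(v_j+v_{j+1})(v_j+v_{j+1})^\top+O(\delta). \tag{16}$$

Write $\nabla^2\hat q=2\mathsf H$. The matrix $\mathsf H-I$ is $k$ times the direct sum of a Dirichlet path Laplacian and $4I$. Thus $(1+c_0)I\preceq\mathsf H\preceq(1+4k)I$ for some $c_0=c_0(k,J)>0$. The sum in (16) lies between $0$ and $8kI$. For small $\delta$ it follows that
$$2I\preceq(2-O(\delta))\mathsf H\preceq\nabla^2q\preceq20kI .$$

*Property (ii).* The minimizer of $\hat q+\eta|\cdot|^2$ has norm at most $b\sqrt k$. It is given by $u_\perp=0$ and
$$z_j=b\,\frac{\sinh((2J-j)\theta)}{\sinh(2J\theta)},\qquad 2(\cosh\theta-1)=\frac{1+\eta}k .$$
Here $\theta\le\sqrt{2/k}$, so
$$z_J=\frac b{2\cosh(J\theta)}\ge\frac b2e^{-J\sqrt{2/k}}.$$
By (16) and strong convexity, adding $P$ moves the minimizer by $O(\delta)$, uniformly in $\eta$. This proves (ii).

*Property (i).* Let $u^*$ minimize $q$. The coordinates $z_1,\dots,z_{2J-1}$ displayed above are positive. So for small $\delta$, all $\psi''(w_j)$ vanish on a ball around $u^*$ whose radius does not depend on $\delta$. Use the Hessian estimate in (16) inside this ball and the gradient estimate outside it. This gives
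$$|\nabla P(u)-\nabla P(u^*)|=O(\delta)|u-u^*|\quad\text{for all }u .$$
With $q_0(u)=(u-u^*)^\top\mathsf H(u-u^*)$, we get $|\nabla q-\nabla q_0|=O(\delta)|u-u^*|$, and hence $q=(1+O(\delta))q_0$. By Cauchy–Schwarz,
$$\langle\nabla q,X\rangle^2\le(4+O(\delta))\,q_0\,X^\top\mathsf HX\le(2+O(\delta))\,q\,X^\top\nabla^2q\,X .$$
This proves (9).

*Property (iii).* Near such a point, $\omega^2\psi(w_j)=(z_j+z_{j+1})^2$ for all $j\ge l$. The terms of $\hat q+P$ with $j\ge l$, together with $4k|u_\perp|^2$, then sum to
$$2kz_l^2+4k\Big(|u|^2-\sum_{j=1}^lz_j^2\Big).$$
This expression and all remaining terms involve only $v_1,\dots,v_l$. ∎

### D.4 Proof of Theorem 10 (query lower bounds)

Let $\chi(z)=\sqrt{R^2+z^2}$. Then $|\chi'|\le1$ and $0<\chi''\le1/R$, and $\chi''(z)\ge1/(6R)$ for $|z|\le3R/2$. By (1), the smooth function $\Omega_p\triangleq R\chi(d(\cdot,p))$ satisfies

$$0\preceq\operatorname{Hess}\Omega_p\preceq2RI\ \text{ on }M,\qquad\operatorname{Hess}\Omega_p\succeq\tfrac16I\ \text{ on }B(p,R+1). \tag{17}$$

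The first two constructions have $m\le n$ distinct losses. We repeat each one $\lfloor n/m\rfloor$ times and set the remaining losses to zero. This multiplies their average by a factor in $[\frac12,1]$.

In both constructions, $x_0$ is the origin of the coordinates in (8). Block $i$ has its own independent uniformly random frame $(v_{ij})_j$. It has the function $q_i$ from Lemma 9 with $b=1/(5\sqrt{mk})$, and the function $W_i$ from Lemma 8 with $\Gamma=10k$. The minimizer of $q_i$ has norm at most $\sqrt{q_i(0)}\le1/(5\sqrt m)$.

*Construction I, on $M_m$.* Let
$$m\le\frac{\kappa}{10^4R},\qquad k=\frac\kappa{10^4mR},\qquad J=\Big\lceil\frac{R\sqrt k}5\Big\rceil .$$
Let $t^*$ be the positive multiple of $\sum_j\alpha_j$ with norm $R/2$. Then
$$\langle\alpha_i,t^*\rangle=\frac R2\sqrt{\frac{m+1}{2m}}\ge\frac R3 .$$
Write $t-t^*=\sum_js_j\alpha_j$ and $S=\sum_js_j$, and define
$$f_i=\chi(s_i)-s_i+\frac{\chi(S)+S}m+W_i .$$

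Along geodesics, (15) gives $\ddot s_j=|X_j|^2$. Also $2|\dot t|^2=\sum_j\dot s_j^2+\dot S^2$. Therefore
$$\ddot f_i=\chi''(s_i)\dot s_i^2+(\chi'(s_i)-1)|X_i|^2+\frac{\chi''(S)\dot S^2+(\chi'(S)+1)\sum_j|X_j|^2}m+\ddot W_i .$$
Lemma 8 now gives
$$\chi''(s_i)\dot s_i^2+\frac{\chi''(S)\dot S^2}m+|X_i|^2\le\ddot f_i\le362k\|v\|^2 .$$
Thus every $f_i$ is g-convex and $362k$-smooth on the whole manifold.

The linear terms cancel in the average. Its minimizer is therefore $x^*=(t^*,(u_i^*))$, where $u_i^*$ minimizes $q_i$. Moving first in $u$ and then in $t$ shows that $d(x_0,x^*)\le1/5+R/2\le R$.

On $B(x^*,R)$ we have $|s_i|,|S|\le\sqrt2R$. There the average of the $m$ losses is $1/(3mR)$-strongly g-convex. After padding, the condition number is at most $2172mkR\le\kappa$.

Since $J\sqrt{2/k}\le R/3+\sqrt2$, Lemma 9(ii) implies

$$\langle v_{iJ},u_i^*\rangle\ge\frac{e^{-\langle\alpha_i,t^*\rangle}}{800\sqrt{mk}}. \tag{18}$$

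*Construction II, on $\mathbb H^{mN+1}$.* Let
$$m\le\frac\kappa{10^4},\qquad k=\frac\kappa{10^4m},\qquad J=\lceil\sqrt k\rceil,\qquad f_i=W_i+\frac{\Omega_{x_0}}m .$$
Let $x^*=(t^*,(u_i^*))$ minimize the average, and set $\varrho=d(x_0,x^*)$. Comparing with the value at $x_0$ gives
$$\sum_iW_i(x^*)+R(\chi(\varrho)-R)\le6mkb^2=\frac6{25}.$$
Since $R(\chi(1)-R)>0.4$, we have $|t^*|\le\varrho<1$. By (17), the condition number after padding is at most
$$12m(360k+2R/m)\le\kappa .$$

Let $\theta_i=\exp(-W_i(x^*)/(6\Gamma))\ge5/6$. We use the distance formula $\cosh d(x,x_0)=\cosh t+\frac12e^t\sum_j|u_j|^2$. Stationarity in $u_i$ reads
$$6\theta_ie^{2t^*}\nabla q_i(u_i^*)+\frac{R\varrho}{\chi(\varrho)\sinh\varrho}\,e^{t^*}u_i^*=0 ,$$
where the fraction lies in $(0,1]$ and is read as $1$ if $\varrho=0$. Thus $u_i^*$ minimizes $q_i+\eta|\cdot|^2$ for some $\eta\in[0,e/10]$. In particular, $|u_i^*|\le1/5$. Since $J\sqrt{2/k}\le2\sqrt2$, Lemma 9(ii) gives $\langle v_{iJ},u_i^*\rangle\ge1/(260\sqrt{mk})$. As $|t^*|<1$, (18) holds here too.

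*Both constructions require $mJ$ queries.* Consider an algorithm that makes fewer than $mJ$ queries, and fix its random seed. For $l\le J$, define the $l$th point of block $i$ as the $u_i$-coordinate of the $l$th query to a copy of $f_i$. If the algorithm stops after exactly $l-1$ such queries, use its output instead. Call this point $u$ *good* if
$$|\langle v_{ij},u\rangle|<\delta\omega(u)/2\quad\text{for all }j\ge l .$$

Fix $i$ and condition on the other frames. Consider the modified run in which the $l$th query to block $i$ is answered by the function in Lemma 9(iii). In this run, the $l$th point depends only on $v_{i1},\dots,v_{i,l-1}$. Given these vectors, each later $v_{ij}$ is uniform on the unit sphere of their orthogonal complement.

By Chebyshev's inequality, each inequality in the definition of a good point fails with probability at most $4/(\delta^2(N-2J))$. The modified and true runs agree until a point is not good. A union bound shows that, for large $N$, all these points in all blocks are good with probability at least $9/10$.

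On this event, some block $i$ receives at most $J-1$ queries. The output therefore satisfies $|\langle v_{iJ},u_i\rangle|<\delta\omega(u_i)/2$. If the output were an $\epsilon$-solution, integrating (8) along the geodesic to $x^*$ would give
$$|u_i-u_i^*|\le2\epsilon e^{-\langle\alpha_i,t^*\rangle}\quad\text{and}\quad\omega(u_i)\le2 .$$
It would follow that
$$\langle v_{iJ},u_i^*\rangle\le2\epsilon e^{-\langle\alpha_i,t^*\rangle}+\delta .$$
We have $\epsilon\le1/\kappa\le1/(10^4mk)$ and $\langle\alpha_i,t^*\rangle\le R$. So this contradicts (18), provided $\delta$ is chosen small enough before $N$. Averaging over the seed, the algorithm fails with probability at least $9/10$ on some instance.

*The term $n$.* On either manifold, let $p_+$ and $p_-$ lie at distance $1$ from $x_0$ in opposite directions. Set every loss to $\Omega_{x_0}$, except for one uniformly random loss, which is $\Omega_{p_\pm}$ with a random sign.

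The minimizer lies on $[x_0,p_\pm]$ at the distance $\varrho$ from $x_0$ that solves $(n-1)\chi'(\varrho)=\chi'(1-\varrho)$. Since $z/2\le R\chi'(z)\le z$ on $[0,1]$, we have $\varrho\ge1/(2n)>\epsilon$. Assumption 1 holds by (17).

With at most $n/4$ queries, the special loss is found with probability at most $1/4$. If it is missed, the output is independent of the sign. The success probability is thus at most $5/8<2/3$.

*Combining the bounds.* Construction I requires $mJ\ge\sqrt{mR\kappa}/500$ queries. Taking $m=\min\{n,\lfloor\kappa/(10^4R)\rfloor\}$ gives $\Omega(\min\{\kappa,\sqrt{n\zeta\kappa}\})$. Together with the term $n$, this proves (i).

On hyperbolic space, Construction I with $m=1$ gives $\Omega(\sqrt{\zeta\kappa})$ in every sufficiently large dimension. Construction II with $m=\min\{n,\lfloor\kappa/10^4\rfloor\}$ gives $\Omega(\min\{\kappa,\sqrt{n\kappa}\})$. Finally,
$$n+\min\{\kappa,\sqrt{n\kappa}\}+\sqrt{\zeta\kappa}=\Theta\big(n+\sqrt{(n+\zeta)\kappa}\big),$$
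which proves (ii). ∎
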